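# A Short Proof of the Consensus Theorem for Soft Clustering Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft clustering ensemble merges $m$ soft clusterings of $n$ items into a single one with $k$ clusters. The consensus theorem of Qin, Li and Ding bounds how large $m$ must be for the result to lie near the ground truth. Their proof discretizes the solution space, takes a union bound over the grid, and then extends the estimate off the grid. We give a short, self-contained proof that replaces these three stages by one averaging argument. It also yields a smaller sample size. A variant gives a sample size with no explicit dependence on $n$.

## 1 Introduction

Clustering the same data several times, with different algorithms or random seeds, usually produces several different answers. *Clustering ensemble* combines them into one. In the geometric model [3, 4, 11], a soft clustering is a set of $k$ points in $\mathbb{R}^n$, and the ensemble solution minimizes the average matching cost to the given clusterings.

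A basic question is whether this solution approaches the ground truth as more clusterings are collected. Qin, Li and Ding [11, Theorem 4] gave a quantitative answer. Suppose that all clusterings have matching cost at most $L$ to the ground truth, and that any clustering whose expected cost is near the optimum $\mathtt{Opt}$ is close to the ground truth. They showed that

$$m=O\Big(\frac{knL^2}{\eta^2\,\mathtt{Opt}^2}\log\frac{kL}{\eta\delta\,\mathtt{Opt}}\Big)$$

clusterings suffice, where $\eta$ is the accuracy and $\delta$ the failure probability. This consensus theorem is the result of [11] with the most involved proof, and it is the one we treat. Its difficulty is that the ensemble solution depends on the sample, so a tail bound for a fixed clustering does not apply to it.

### 1.1 Our Contributions

The proof in [11] starts from Hoeffding's inequality. It then builds a grid and counts its points, takes a union bound over them (Lemma 6 there), and tunes the mesh to control the cost between grid points (Lemma 7 there, with the proof deferred to a full version).

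**(i)** We prove the theorem without any discretization. Call a point *bad* if the sample misjudges its cost. Each fixed point is very unlikely to be bad, so the bad points typically have too little volume to fill even one small ball. Hence a good point lies next to the ensemble solution, wherever that solution falls. Because we work with the square root of the cost, the triangle inequality finishes the proof. The only outside facts used are the inequalities of Markov and Minkowski and Fubini's theorem. The resulting sample size is

$$O\Big(\frac{L}{\eta^2\,\mathtt{Opt}}\Big(kn\log\frac1\eta+\log\frac1\delta\Big)\Big).$$

This is linear rather than quadratic in $L/\mathtt{Opt}$, and $\log\frac1\delta$ is no longer multiplied by $kn$.

**(ii)** As a supplement, we show that $kn\log\frac1\eta$ can be replaced by $\eta^{-2}k\log k$. The proof of the consensus theorem does not use this.

### 1.2 Related Works

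**Consensus.** The closest work is [11], whose model and assumptions we keep. Earlier consistency results are due to Topchy *et al.* [13] and Jain [7]. The latter also views clusterings as Euclidean points modulo relabeling. For the pairwise-disagreement distance, Azgor *et al.* [1, Lemma 2.5] obtain a sample size independent of $n$. Their argument splits the cost over pairs of items, which the matching cost does not allow.

**Coresets.** Ding and Liu [4] used a grid argument to build coresets for the matching cost. Like us, they first confine the useful solutions to a ball. With importance sampling and random projection they reach size $\tilde O(k/\epsilon^4)$, which has the same shape as our bound in (ii) for unweighted independent samples. Braverman *et al.* [2] construct coresets for Wasserstein barycenters through the shattering dimension.

**Techniques.** Our tools are classical, and the contribution is the proof assembled from them. Averaging a tail bound over the parameter space is the PAC-Bayesian idea of Shawe-Taylor and Williamson [12] and McAllester [9]. The volume ratio we pay is the one that also appears in the usual bound on covering numbers. Lemma 2 is a Chernoff–Hoeffding bound [5] in the square-root form of Okamoto [10]. Section 4 combines the sampled mean of Inaba *et al.* [6], which also drives Algorithm 1 of [11], with the idea of sample compression [8].

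## 2 Preliminaries

**Definition 1 (Soft Clustering).** *A soft clustering of $n$ items into $k$ clusters is a tuple $\mathcal C=(S_1,\dots,S_k)$ of vectors in $[0,1]^n$ whose sum is the all-ones vector.*

We regard $\mathcal C$ as a point of $\mathbb R^{kn}$ made of $k$ blocks. For any $x\in\mathbb R^{kn}$ and any permutation $\pi$ of $\{1,\dots,k\}$, let $\pi x$ be $x$ with its blocks reordered by $\pi$. The matching cost and its square root are

$$\Delta(x,y)=\min_\pi\|x-\pi y\|^2,\qquad d(x,y)=\sqrt{\Delta(x,y)}.$$

Both are defined on all of $\mathbb R^{kn}$, and $d(x,y)\le\|x-y\|$. The reorderings form a group of isometries, so $d$ is symmetric and is unchanged when either argument is reordered. It also satisfies the triangle inequality, since $\|x-\pi\tau z\|\le\|x-\pi y\|+\|y-\tau z\|$.

**Definition 2 (Soft Clustering Ensemble).** *An ensemble solution for $\mathcal C_1,\dots,\mathcal C_m$ is a soft clustering $\tilde{\mathcal C}$ minimizing $\frac1m\sum_{i=1}^m\Delta(\tilde{\mathcal C},\mathcal C_i)$.*

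We need two elementary facts.

**Lemma 1.** *Let $\mathcal C$ be a random soft clustering, and let $g(x)=\sqrt{\mathrm E[\Delta(x,\mathcal C)]}$. For all $x,y\in\mathbb R^{kn}$,*

$$|g(x)-g(y)|\le d(x,y)\le g(x)+g(y).$$

*Proof.* We have $|d(x,\mathcal C)-d(y,\mathcal C)|\le d(x,y)\le d(x,\mathcal C)+d(y,\mathcal C)$. Take $L^2$ norms and apply Minkowski's inequality. □

**Lemma 2.** *Let $\bar Y$ be the average of $m$ i.i.d. variables with values in $[0,M]$ and mean $\mu$. For every $s>0$,*

$$\mathtt{Prob}\big[\,|\sqrt{\bar Y}-\sqrt\mu|>s\,\big]\le 2e^{-ms^2/M}.$$

*Proof.* We may assume $M=1$ and $\mu>0$. For $a>0$, define $\lambda$ by $e^\lambda=\sqrt{a/\mu}$. We have $e^{\lambda y}\le1+(e^\lambda-1)y$ for $y\in[0,1]$, and $\lambda\ge1-e^{-\lambda}$. So Markov's inequality gives

$$\mathtt{Prob}[\lambda\bar Y\ge\lambda a]\le e^{m((e^\lambda-1)\mu-\lambda a)}\le e^{-m(\sqrt a-\sqrt\mu)^2}.$$

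Take $\sqrt a=\sqrt\mu+s$ for the upper tail. The lower tail is empty unless $\sqrt\mu>s$, and then we take $\sqrt a=\sqrt\mu-s$. □

**Roadmap.** Section 3 proves the consensus theorem, and Section 4 removes $n$ from the sample size.

## 3 Analysis on the Consensus

We use the setting of [11]. Let $\mathcal C_{\mathtt{gt}}$ be the ground-truth clustering. Let $\Omega$ be the set of possible soft clusterings, which includes the ensemble solution (see Remark 1). The inputs $\mathcal C_1,\dots,\mathcal C_m$ are drawn i.i.d. from a distribution $\rho$ on $\Omega$. For $x\in\mathbb R^{kn}$, put

$$f(x)=\sqrt{\mathrm E_{\mathcal C\sim\rho}[\Delta(x,\mathcal C)]},\qquad f_m(x)=\sqrt{\frac1m\sum_{i=1}^m\Delta(x,\mathcal C_i)}.$$

Lemma 1 applies to both functions. Let $\mathcal C_{\mathtt{opt}}$ minimize $f$ over $\Omega$, and let $\mathtt{Opt}=f(\mathcal C_{\mathtt{opt}})^2$. We take $\mathtt{Opt}>0$, as the bound of [11] is otherwise infinite.

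**Assumption 1.** *For some $L>0$, every $\mathcal C\in\Omega$ has $\Delta(\mathcal C,\mathcal C_{\mathtt{gt}})\le L$.*

**Assumption 2.** *For some $c,\xi\ge0$, every $\mathcal C\in\Omega$ with $f(\mathcal C)^2\le(1+c)\mathtt{Opt}$ has $\Delta(\mathcal C,\mathcal C_{\mathtt{gt}})\le\xi$.*

By Assumption 1, any two members of $\Omega$ are at $d$-distance at most $2\sqrt L$. In particular, $\mathtt{Opt}\le4L$.

**Theorem 1 (Expected Cost).** *Let Assumption 1 hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. If*

$$m\ge\frac{6400\,L}{\epsilon^2\,\mathtt{Opt}}\Big(kn\ln\frac{30}\epsilon+\ln\frac4\delta\Big),\tag{1}$$

*then with probability at least $1-\delta$, every ensemble solution satisfies $f(\tilde{\mathcal C})^2\le(1+\epsilon)\mathtt{Opt}$.*

*Proof.* Put $\sigma=\sqrt{\mathtt{Opt}}$ and $r=\epsilon\sigma/10$. Call $x\in\mathbb R^{kn}$ *good* if $|f_m(x)-f(x)|\le r$, and *bad* otherwise. Let $\mathbb B\subset\mathbb R^{kn}$ be the Euclidean ball of radius $3\sigma$ around $\mathcal C_{\mathtt{opt}}$. A ball of radius $r$ has $q=(\epsilon/30)^{kn}$ times the volume of $\mathbb B$.

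*Bad points have small volume.* If $d(x,\mathcal C_{\mathtt{opt}})\le3\sigma$, then $d(x,\mathcal C)\le3\sigma+2\sqrt L\le8\sqrt L$ for all $\mathcal C\in\Omega$. For each such $x$, Lemma 2 gives

$$\mathtt{Prob}\big[\,|f_m(x)-f(x)|>s\,\big]\le2e^{-ms^2/(64L)}.\tag{2}$$

With $s=r$ and (1), each point of $\mathbb B$ is bad with probability at most $q\delta/2$. By Fubini's theorem, the fraction $\phi$ of the volume of $\mathbb B$ that is bad has $\mathrm E[\phi]\le q\delta/2$. Markov's inequality gives $\mathtt{Prob}[\phi\ge q]\le\delta/2$. So with probability at least $1-\delta$, we have $\phi<q$ and the center $\mathcal C_{\mathtt{opt}}$ is good. Fix such a sample.

*A good point lies next to $\tilde{\mathcal C}$.* The optimality of $\tilde{\mathcal C}$, followed by Lemma 1 for $f_m$, gives

$$f_m(\tilde{\mathcal C})\le f_m(\mathcal C_{\mathtt{opt}})\le\sigma+r,\qquad d(\tilde{\mathcal C},\mathcal C_{\mathtt{opt}})\le2(\sigma+r)\le3\sigma-r.\tag{3}$$

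After reordering the clusters of $\tilde{\mathcal C}$, the Euclidean ball of radius $r$ around it therefore lies inside $\mathbb B$. Since $\phi<q$, this ball contains a good point $y$. By Lemma 1 and (3),

$$f(\tilde{\mathcal C})\le f(y)+r\le f_m(y)+2r\le f_m(\tilde{\mathcal C})+3r\le\sigma+4r.\tag{4}$$

Finally, $(\sigma+4r)^2=(1+0.4\epsilon)^2\,\mathtt{Opt}\le(1+\epsilon)\mathtt{Opt}$. □

Theorem 4 of [11] now follows by comparing sample sizes. We state it with an explicit constant in place of the $O(\cdot)$, and we have not tried to optimize this constant.

**Theorem 2 (Consensus).** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$ and $0<\eta<\frac{c}{7(2+c)}$. If*

$$m\ge6000\,\frac{knL^2}{\eta^2\,\mathtt{Opt}^2}\ln\frac{kL}{\eta\delta\,\mathtt{Opt}},$$

*then $\Delta(\tilde{\mathcal C},\mathcal C_{\mathtt{gt}})\le\xi$ with probability at least $1-\delta$.*

*Proof.* Take $\epsilon=7\eta<\min\{c,1\}$. By Theorem 1 and Assumption 2, it suffices to check (1). Write $\Lambda=\ln\frac{kL}{\eta\delta\,\mathtt{Opt}}$. From $\mathtt{Opt}\le4L$ we get $\Lambda\ge\ln\frac1{4\eta\delta}>\ln\frac74>\frac12$. Hence

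$$kn\ln\frac{30}{\epsilon}+\ln\frac4\delta\le kn\Big(\ln\frac{480}7+\ln\frac1{4\eta\delta}\Big)\le10\,kn\Lambda .$$

Also $L/\mathtt{Opt}\le4L^2/\mathtt{Opt}^2$. As $6400\cdot4\cdot10/49<6000$, condition (1) holds. □

**Remark 1.** *The convention $\tilde{\mathcal C}\in\Omega$ comes from [11], whose proof also applies Assumption 2 to $\tilde{\mathcal C}$. We use it only for that step. Theorem 1 does not need it, and the point $y$ in its proof need not even be a soft clustering.*

## 4 When $n$ Is Large

The ball $\mathbb B$ served only to supply a random point that is rarely bad and that lands near $\tilde{\mathcal C}$ with probability at least $q$. The average of a few randomly relabeled inputs has the same two properties, with a value of $q$ that does not depend on $n$.

**Theorem 3.** *Let Assumption 1 hold, and let $k\ge2$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $t=\lceil242/\epsilon^2\rceil$. The conclusion of Theorem 1 also holds if*

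$$m\ge\frac{25600\,L}{\epsilon^2\,\mathtt{Opt}}\Big(t\ln k!+\ln\frac8\delta\Big).\tag{5}$$

*If moreover Assumption 2 holds and $\epsilon\le c$, then $\Delta(\tilde{\mathcal C},\mathcal C_{\mathtt{gt}})\le\xi$ with probability at least $1-\delta$.*

*Proof.* Keep $\sigma$, $r$ and the notion of a good point, and now let $q=\frac12(k!)^{-t}$. Choose indices $i_1,\dots,i_t\in\{1,\dots,m\}$ and permutations $\pi_1,\dots,\pi_t$ uniformly, independently of each other and of the sample. Set

$$X=\frac1t\sum_{l=1}^t\pi_l\,\mathcal C_{i_l}.$$

Let $\mathcal E$ be the event that $X$ is bad and $d(X,\mathcal C_{\mathtt{opt}})\le3\sigma$.

*The event $\mathcal E$ is rare.* Replace the at most $t$ selected inputs by fresh draws from $\rho$. Call the resulting sample $\mathcal C'_1,\dots,\mathcal C'_m$, and define $f'_m$ from it. Given the indices, the permutations and the selected inputs, $X$ is fixed and the new sample is i.i.d. from $\rho$. By the triangle inequality, Minkowski's inequality and (5),

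$$|f_m(X)-f'_m(X)|\le\Big(\frac1m\sum_{i=1}^m\Delta(\mathcal C_i,\mathcal C'_i)\Big)^{1/2}\le\sqrt{\frac{4Lt}m}\le\frac r2 .$$

So $\mathcal E$ forces $|f'_m(X)-f(X)|>r/2$. Applying (2) conditionally with $s=r/2$, and using (5), we obtain $\mathtt{Prob}[\mathcal E]\le q\delta/2$.

Let $\phi=\mathtt{Prob}[\mathcal E\mid\mathcal C_1,\dots,\mathcal C_m]$. By Markov's inequality and (2), with probability at least $1-\delta$ we have $\phi<q$ and $\mathcal C_{\mathtt{opt}}$ is good. Fix such a sample and an ensemble solution $\tilde{\mathcal C}$. Then (3) holds.

*The point $X$ lands near $\tilde{\mathcal C}$ often enough.* Choose $v_i=\tau_i\mathcal C_i$ with $\|\tilde{\mathcal C}-v_i\|=d(\tilde{\mathcal C},\mathcal C_i)$. Their mean $\bar v$ is a soft clustering, and

$$f_m(\tilde{\mathcal C})^2=\frac1m\sum_{i=1}^m\|v_i-\bar v\|^2+\|\bar v-\tilde{\mathcal C}\|^2\ge f_m(\bar v)^2+\|\bar v-\tilde{\mathcal C}\|^2 .$$

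Optimality therefore forces $\tilde{\mathcal C}=\bar v$.

Whatever the indices are, the event that $\pi_l=\tau_{i_l}$ for all $l$ has probability $(k!)^{-t}$. Conditioned on this event, $X$ is the average of $t$ independent uniform draws from $v_1,\dots,v_m$. By (3), the conditional mean of $\|X-\tilde{\mathcal C}\|^2$ is then

$$\frac{f_m(\tilde{\mathcal C})^2}t\le\frac{(1.1\sigma)^2}t\le\frac{r^2}2 .$$

Markov's inequality now shows that, for the fixed sample, $\|X-\tilde{\mathcal C}\|\le r$ with probability at least $q$.

Every such value of $X$ has $d(X,\mathcal C_{\mathtt{opt}})\le3\sigma$ by (3). Since $\phi<q$, one of these values is a good point $y$, and (4) gives $f(\tilde{\mathcal C})^2\le(1+\epsilon)\mathtt{Opt}$. The last claim follows from Assumption 2. □

## 5 Conclusion and Future Work

The consensus theorem needs only one well-estimated point near the ensemble solution, and an averaging argument provides it. This shortens the proof and lowers the sample size. For fixed accuracy and confidence, $O\big(\frac{L}{\mathtt{Opt}}\,k\log k\big)$ clusterings suffice. We leave open whether this dependence on $k$ can be achieved with $\epsilon^{-2}$ in place of the $\epsilon^{-4}$ in Theorem 3.

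## References

[1] S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das, and T.-L. Nguyen. Consensus clustering: Online and fully dynamic. arXiv:2612.11343, 2026.

[2] V. Braverman, V. Cohen-Addad, S. H.-C. Jiang, R. Krauthgamer, C. Schwiegelshohn, M. B. Toftrup, and X. Wu. The power of uniform sampling for coresets. In *FOCS*, 2022. arXiv:2209.01901.

[3] E. Dimitriadou, A. Weingessel, and K. Hornik. A combination scheme for fuzzy clustering. In *AFSS*, pages 332–338, 2002.

[4] H. Ding and M. Liu. On geometric prototype and applications. In *ESA*, pages 23:1–23:15, 2018. arXiv:1804.09655.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[6] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, pages 332–339, 1994.

[7] B. J. Jain. Consistency of mean partitions in consensus clustering. *Pattern Recognit.*, 71:26–35, 2017.

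[8] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[9] D. A. McAllester. Some PAC-Bayesian theorems. *Mach. Learn.*, 37:355–363, 1999.

[10] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10:29–35, 1959.

[11] R. Qin, M. Li, and H. Ding. Solving soft clustering ensemble via $k$-sparse discrete Wasserstein barycenter. In *NeurIPS*, 2021.

[12] J. Shawe-Taylor and R. C. Williamson. A PAC analysis of a Bayesian estimator. In *COLT*, pages 2–9, 1997.

[13] A. P. Topchy, M. H. C. Law, A. K. Jain, and A. L. N. Fred. Analysis of consensus partition in cluster ensemble. In *ICDM*, pages 225–232, 2004.
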